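\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\SCER}{\operatorname{SCER}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\kl}{\operatorname{kl}}

\title{The Exact Cost of Threshold Scanning for Selection-Conditioned
Risk Control in Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective language model is commonly calibrated by scanning all uncertainty
thresholds and keeping the largest one whose empirical error meets a target
$\alpha$. This scan can violate the target for the marginal
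selection-conditioned error rate (SCER), and existing repairs restrict the
search or depend on unknown stability parameters. We determine how large the
violation can be. For $n$ i.i.d.\ calibration points from any distribution, the
scan with a one-error buffer and marginal retention $r$ satisfies
\[
\sqrt{(1-\alpha)\SCER}-\sqrt{\alpha(1-\SCER)}\le\sqrt{\frac{1-a^2}{(n+1)r}},
\]
where $a=0.8399\ldots$ is Shepp's constant for the Chow--Robbins stopping
problem. The constant is optimal for every $\alpha$. A second inequality, also
with an optimal constant and no remainder, bounds the excess risk by the
dispersion of the fitted rule across calibration samples. These results give
exact SCER control above a chosen retention floor and a finite-sample risk
certificate. We also show that the buffer needed by the unrestricted scan, when
some unknown threshold is safe with a margin, is asymptotically
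$0.5607\ldots\times\sqrt{n\alpha(1-\alpha)}$. Both inequalities extend, with
the same optimal constants, to the marginal false discovery rate of the
Benjamini--Hochberg procedure.
\end{abstract}

\section{Introduction}

Large language models (LLMs) give fluent answers whether or not those answers
are right. Selective prediction limits the damage by withholding answers whose
uncertainty exceeds a threshold \citep{elyaniv,geifman}. The obvious way to set
that threshold is to sort a labeled sample by uncertainty and accept the longest
prefix whose error rate meets the target. With a buffer of one error, this
\emph{complete scan} is the Linear Expectation Constraint (LEC) rule of
\citet{lec}.

We study its marginal \emph{selection-conditioned error rate} (SCER): the
probability that an accepted answer is wrong, taken over both calibration and
testing. \citet{sclec} give an exact i.i.d.\ example in which LEC misses its
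target. They write the risk as a stability gap minus a reserve, and show that a
buffer covering the gap restores control. For the unrestricted scan, their bound
on the gap involves unknown population quantities. Their operational procedures
therefore confine the search to a window above a certified anchor. Two questions
remain. How far can the complete scan exceed its target, and how much
compensation does it need?

We answer both by reading the scan from the largest threshold downward. In this
direction the selected threshold is a stopping time, and the population risk
curve determines the stopping boundary. A least favorable population thus plays
an optimal stopping game against the calibration noise. In the large-sample
limit this is the problem of \citet{chow}, in which a player stops a random walk
to maximize its running average. We construct supermartingales for which the
Brownian solution of \citet{shepp69} gives a valid bound at every sample size.

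There are four main results. First, the linear risk of the scan is at most
$2\sqrt{\alpha/(n+1)}$ times the standard deviation of $\sqrt Y$, where $Y$ is
the probability that the fitted rule returns a correct answer
(Theorem~\ref{thm:disp}). This one inequality gives order $n^{-1}$ for regular
risk curves and order $n^{-1/2}$ in the worst case. Second, SCER obeys a
distribution-free bound that depends only on $\alpha$ and the expected number of
accepted answers, with an optimal constant (Theorem~\ref{thm:ret}). Third, we
find the critical buffer of the unrestricted scan: larger buffers give exact
control without knowledge of an anchor, and smaller ones fail even when a safe
anchor exists (Theorem~\ref{thm:buffer}). Fourth, the same arguments give sharp
finite-sample bounds on the expected number of false discoveries of the
Benjamini--Hochberg procedure (Theorem~\ref{thm:bh}).

\section{Related Work}

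\noindent\textbf{Selective Prediction and Risk Calibration.}
Conformal risk control bounds expected losses that are monotone in the threshold
\citep{crc}, which the selective loss is not. Testing-based methods avoid
monotonicity and certify the fitted rule with high probability
\citep{geifman,ltt,rava}. That guarantee differs from the marginal one studied
here. For non-monotone expected losses, \citet{aldirawi} bound the excess risk
on a grid of $m$ thresholds by $O(\sqrt{\log m/n})$, and \citet{lin} obtain
asymptotic control by monotonization. Uniform convergence already bounds the
linear risk of a threshold scan by $O(n^{-1/2})$. It does not identify the worst
case or adapt to stable distributions.

\medskip\noindent\textbf{Stability of Threshold Calibration.}
The closest work is that of \citet{angelopoulos} and \citet{sclec}. Both bound
the risk of a scan by expected leave-one-out rank displacements. The former
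estimates stability by a bootstrap without a finite-sample guarantee, and the
latter enforces stability with an anchored window. A revision of the latter
paper \citep{ppe} replaces the scan by a forward expansion from a certified
anchor, and shows that uniform unconditional control can force abstention. We
keep the complete scan and obtain matching upper and lower bounds for it.

\medskip\noindent\textbf{Step-Up Procedures and Optimal Stopping.}
Backward martingales are a standard tool for the false discovery rate (FDR)
\citep{storey}, as is the reciprocal of one plus a count \citep{barber}. For the
procedure of \citet{bh}, \citet{ferreira} study higher moments of the false
discovery proportion, \citet{finner} study the expected number of false
rejections in special configurations, and \citet{genovese} give asymptotics in
mixture models. Our supermartingales are higher-order versions of these
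constructions, and summing them geometrically imitates the mixture of
exponential martingales in \citet{shepp69}. The sums are binomial Mills ratios.
We bound them using the inequality of \citet{zubkov} and a discrete analogue of
the inequality of \citet{birnbaum}. To our knowledge, the resulting sharp bounds
for marginal error rates are new.

\section{Method}

We state two finite-sample inequalities and then turn to compensation and
certification. Appendix~\ref{app:proofs} contains all proofs.

\subsection{Problem Setup and Complete Scan}

Let $(U_i,E_i)$, $1\le i\le N=n+1$, be i.i.d., where $U_i$ is an uncertainty
score and $E_i\in\{0,1\}$ indicates an error. The first $n$ pairs are used for
calibration and the last for testing. Independent continuous keys break ties.
The scan depends only on the order of the scores, so after a probability
integral transform we may take $U$ uniform on $[0,1]$. The error curve
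$p(t)=\Pr(E=1\mid U=t)$ is arbitrary.

Fix $\alpha\in(0,1)$ and put $\sigma^2=\alpha(1-\alpha)$. The error mass, the
\emph{yield}, and the linear risk of a threshold $t$ are
\[
G(t)=\Pr(E=1,U\le t),\quad Y(t)=\Pr(E=0,U\le t),\quad
\mu(t)=(1-\alpha)G(t)-\alpha Y(t).
\]
For a buffer $c\ge1$, the complete scan returns
\begin{equation}
\tau=\max\{U_i:\ i\le n,\ T_n(U_i)\le-c\},\qquad
T_n(t)=\sum_{i=1}^n(E_i-\alpha)\mathbf 1\{U_i\le t\},
\label{eq:scan}
\end{equation}
with $\tau=0$, meaning abstention, if the set is empty. LEC is the case $c=1$.
The test answer is accepted when $U_N\le\tau$. Marginal retention, linear risk,
and SCER are
\[
r=\E[\tau],\qquad \Rn=\E[\mu(\tau)],\qquad
\SCER=\frac{\E[G(\tau)]}{r}=\alpha+\frac{\Rn}{r}\quad(r>0).
\]
If $p$ is a constant above $\alpha$, every rule with positive retention violates
the target. A guarantee must therefore involve retention or some assumption of
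safety.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and set
\[
f(x)=\frac{\Phi(x)}{\varphi(x)}=\int_0^\infty e^{x\lambda-\lambda^2/2}\,d\lambda.
\]
Shepp's constant $a=0.83992\ldots$ is the unique positive root of
$a=(1-a^2)f(a)$. Since $f'=1+xf$, this root is the only positive critical point
of $x/f(x)$, a function that vanishes at $0$ and at infinity. Hence
\begin{equation}
b:=1-a^2=\max_{x>0}\frac{x}{f(x)}=0.29452\ldots,\qquad
f(a)=\frac ab,\qquad f'(a)=\frac1b.
\label{eq:b}
\end{equation}

\subsection{Dispersion Bound for the Linear Risk}

\begin{theorem}[Dispersion bound]
\label{thm:disp}
For every $n\ge1$, $c\ge1$, and distribution,
\begin{equation}
\Rn\le2\sqrt{\frac\alpha N}\;\sd\Bigl(\sqrt{Y(\tau)}\Bigr).
\label{eq:disp}
\end{equation}
For each fixed $\alpha$ and $c$, the constant $2$ cannot be reduced.
\end{theorem}

The bound uses only the distribution of the fitted yield and involves no
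leave-one-out comparison. Since $0\le Y\le1$, it always gives
$\Rn\le\sqrt{\alpha/N}$.

Call a distribution \emph{regular} if there are $t^\star\in(0,1)$ and $d>0$ such
that $\mu(t)\ge d(t-t^\star)$ for $t\ge t^\star$ and $\mu(t)\le d(t-t^\star)$ in
a left neighborhood of $t^\star$. Earlier sign changes are allowed. For a fixed
regular distribution and fixed $c$, the standard deviation in
Eq.~\eqref{eq:disp} is $O(n^{-1/2})$, so the bound is $O(n^{-1})$
(Appendix~\ref{app:cert}).

\subsection{Sharp Retention Bound and SCER Control}

\begin{theorem}[Sharp retention bound]
\label{thm:ret}
For every $n\ge1$, $c\ge1$, and distribution with $r>0$,
\begin{equation}
\sqrt{(1-\alpha)\SCER}-\sqrt{\alpha(1-\SCER)}\le\sqrt{\frac b{Nr}}.
\label{eq:ret}
\end{equation}
Consequently,
\begin{equation}
\SCER\le\alpha+2\sqrt{\frac{b\,\alpha(1-\alpha)}{Nr}}+\frac b{Nr}.
\label{eq:ret2}
\end{equation}
For each fixed $\alpha$ and $c$, there are sample sizes and distributions with
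$Nr\to\infty$ along which the ratio of the two sides of Eq.~\eqref{eq:ret} tends
to one.
\end{theorem}

To first order, the worst excess is $2\sqrt b=1.0854\ldots$ binomial standard
errors computed from $Nr$ accepted answers. The search over all thresholds
incurs no logarithmic factor. The least favorable risk curves are combinations
of $t$ and $\sqrt t$ that make the scan follow Shepp's optimal boundary.

The left side of Eq.~\eqref{eq:ret} equals
$\sin(\arcsin\sqrt{\SCER}-\arcsin\sqrt\alpha)$, so the bound can be inverted
exactly.

\begin{corollary}[Exact control above a retention floor]
\label{cor:control}
Fix $r_0\in(0,1)$ with $b/(Nr_0)<\alpha$, and run LEC at level
\[
\alpha_0=\sin^2\Bigl(\arcsin\sqrt\alpha-\arcsin\sqrt{b/(Nr_0)}\Bigr).
\]
For every distribution, $r\ge r_0$ implies $\SCER\le\alpha$. Moreover, if some
threshold has retention $t$ and satisfies $G(t)-\alpha_0t\le-\eta$ with
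$\eta>1/n$, then
\[
r\ge t\bigl(1-e^{-2n(\eta-1/n)^2}\bigr)-1/N.
\]
\end{corollary}

This rule uses every label in a single scan. It needs no anchor location or
certification sample, and its guarantee has no upstream failure probability.

\subsection{The Critical Buffer}

The reserve principle of \citet{sclec} keeps the level at $\alpha$ and increases
$c$. The next result identifies the required reserve. Put
\[
\beta^\star=2\varphi(a)=0.5607\ldots
\]

\begin{theorem}[Critical buffer]
\label{thm:buffer}
Fix $\beta>0$ and run the complete scan with $c=\beta\sigma\sqrt n$.
\begin{enumerate}
\item[(a)] If $\beta>\beta^\star$, there are $M$ and $n_0$, depending only on
$\alpha$ and $\beta$, such that $r>0$ and $\SCER\le\alpha$ for every $n\ge n_0$
and every distribution with $\min_t\mu(t)\le-M/\sqrt n$.
\item[(b)] If $\beta<\beta^\star$, there is $\eta>0$ such that, for every large
$n$, some distribution with $\min_t\mu(t)\le-\eta$ has $\SCER>\alpha$.
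\end{enumerate}
\end{theorem}

In part (a), the safe threshold need not be known. In part (b), the margin stays
fixed as $n$ grows. Unlike the preceding results, this theorem is asymptotic,
and we do not give an explicit $n_0$.

\subsection{Data-Driven Risk Certification}

The dispersion in Theorem~\ref{thm:disp} can be bounded from the calibration
sample itself. Define
\[
\widehat Y(t)=\frac1n\sum_{i=1}^n(1-E_i)\mathbf 1\{U_i\le t\},\qquad
y(x)=\max\{\widehat Y(t):T_n(t)\le x\},
\]
where an empty maximum is zero. For $\delta\in(0,1)$, let
$\epsilon=\sqrt{\log(4n/\delta)/(2n)}$ and
\[
y_-=\max\{0,\,y(-c-2n\epsilon)-3\epsilon\},\qquad
y_+=\min\{1,\,y(-c+2n\epsilon)+\epsilon\}.
\]

\begin{corollary}[Finite-sample certificate]
\label{cor:cert}
For prespecified $\alpha$ and $c\ge1$, with probability at least $1-\delta$,
\[
\Rn\le\sqrt{\alpha/N}\,\bigl(\sqrt{y_+}-\sqrt{y_-}+2/\sqrt n\bigr).
\]
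For a fixed regular distribution and fixed $c$ and $\delta$, the right side is
$O(\sqrt{\log n}/n)$ on the same event.
\end{corollary}

Two additional scans thus give a valid alternative to a bootstrap estimate of
the excess risk.

\subsection{Extension to the Benjamini--Hochberg Procedure}

Consider $m$ hypotheses, of which $m_0=\pi_0m$ are null. Assume that the null
p-values are i.i.d.\ uniform and independent of the others, whose joint law is
arbitrary. The Benjamini--Hochberg procedure rejects the
$R=\max\{i:p_{(i)}\le\alpha i/m\}$ smallest p-values, with $R=0$ if no index
qualifies. Let $V$ count the false rejections. The FDR equals $\pi_0\alpha$, but
the marginal rate $\E[V]/\E[R]$, which corresponds to SCER, can be larger.

\begin{theorem}[Marginal FDR]
\label{thm:bh}
Under these assumptions,
\begin{align}
\E[V]&\le\pi_0\alpha\,\E[R]+2\sqrt{\pi_0\alpha}\;\sd\bigl(\sqrt R\bigr),
\label{eq:bh1}\\
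\sqrt{\E[V]}&\le\sqrt{\pi_0\alpha\,\E[R]}+\sqrt b.
\label{eq:bh2}
\end{align}
For each $\alpha\in(0,1)$, neither $2$ nor $\sqrt b=0.5427\ldots$ can be
reduced.
\end{theorem}

\section{Numerical Illustration and Scope}

\subsection{Size of the Corrections}

We report no new experiments. Table~\ref{tab:numbers} evaluates our formulas at
the three calibration sizes used by \citet{sclec}. At $n=2738$, scanning at
$18.8\%$ guarantees SCER at most $20\%$ whenever retention is at least one half.
The asymptotic critical buffer at this size is about $11.7$. Their worked
stability certificate uses a buffer of about $154$, a window of $190$ ranks, and
$3834$ further labels. The guarantees differ, so this compares only the scale of
the corrections.

\begin{table}[ht]
\centering
\begin{tabular}{rccc}
\toprule
$n$ & SCER bound for LEC & Adjusted level $\alpha_0$ & $\beta^\star\sigma\sqrt n$\\
\midrule
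644 & 0.225 & 0.176 & 5.7\\
2490 & 0.213 & 0.187 & 11.2\\
2738 & 0.212 & 0.188 & 11.7\\
\bottomrule
\end{tabular}
\caption{Corrections at $\alpha=0.20$. The middle columns are finite-sample
values for $r\ge1/2$, rounded conservatively. The last column evaluates the
asymptotic formula.}
\label{tab:numbers}
\end{table}

\subsection{Failure under Exchangeability Alone}

The i.i.d.\ assumption cannot be weakened to exchangeability. Take $N$ fixed
answers, of which the $e=\lfloor\alpha n\rfloor\ge1$ with the lowest scores are
wrong, and permute them uniformly. If the test answer is wrong, the full
calibration loss is $e-1-\alpha n\le-1$, and LEC accepts it. If the test answer
is correct, every prefix has loss at least $e-\alpha n>-1$, and LEC abstains.
Hence $\SCER=1$ at retention $e/N$, and $\Rn\to\alpha(1-\alpha)$.

\section{Conclusion}

The worst marginal error of the complete scan is governed by an optimal stopping
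problem. This gives two finite-sample inequalities with optimal constants, a
level adjustment for exact control above a retention floor, and the critical
reserve for unrestricted search. The same inequalities bound the gap between the
marginal and ordinary FDR of the Benjamini--Hochberg procedure. Our analysis
uses binary errors and nested acceptance sets, so it does not cover graded
losses or jointly optimized routing thresholds.

\appendix

\section{Proofs}
\label{app:proofs}

Sections~\ref{app:mart}--\ref{app:ret} establish the inequalities in
Theorems~\ref{thm:disp} and~\ref{thm:ret}, and Section~\ref{app:sharp} shows that
their constants are optimal. Sections~\ref{app:buffer}, \ref{app:cert},
and~\ref{app:bh} treat the critical buffer, the certificate, and the
Benjamini--Hochberg procedure.

\subsection{Cited Results}

Besides textbook facts, we use the following four results.

\paragraph{Binomial tails \citep{zubkov}.}
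Let $Q\sim\operatorname{Bin}(\ell,\rho)$, and let $k$ be an integer with
$1\le k\le\ell-1$ and $k/\ell<\rho<1$. With $\kl$ denoting binary relative
entropy,
\begin{equation}
\Pr(Q\ge k)\ge\Phi\Bigl(\sqrt{2\ell\kl(k/\ell\,\Vert\,\rho)}\Bigr).
\label{eq:zs}
\end{equation}

\paragraph{The DKW inequality \citep{massart}.}
The empirical distribution function of $n$ i.i.d.\ variables deviates from its
mean by more than $\epsilon$ in supremum norm with probability at most
$2e^{-2n\epsilon^2}$. Assigning the score $2$ to one label class shows that the
same holds for the empirical versions of $G$ and $Y$.

\paragraph{Normal approximation \citep{goldstein}.}
Consider a sum of independent variables, each within distance one of its mean.
Its Wasserstein-1 distance to the normal law with the same mean and variance is
at most one.

\paragraph{Optimal stopping \citep{shepp69}.}
Put $v(z)=bf(z)$ for $z<a$ and $v(z)=z$ for $z\ge a$. Let $\widetilde B$ be a
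Brownian motion with $\widetilde B(s)=w$ at a time $s>0$. The supremum of
$\E[\widetilde B(S)/S]$ over stopping times $S\ge s$ is $s^{-1/2}v(w/\sqrt s)$.
It is attained at the first time when $\widetilde B(S)\ge a\sqrt S$.

\subsection{Backward Supermartingales}
\label{app:mart}

Let $K(t)$ and $C(t)$ count the wrong and correct calibration answers with score
\emph{strictly} below $t$. Let $\mathcal G_t=\sigma(K(u),C(u):t\le u\le1)$,
which grows as $t$ decreases. It determines the scores at or above $t$ and their
prefix losses, so $\{\tau\ge t\}\in\mathcal G_t$.

If $\tau$ is the $J$th smallest score, then $K(\tau)+C(\tau)=J-1$ and
$K(\tau)\le\alpha J-c\le\alpha J-1$. On $\{\tau>0\}$, we therefore have
\begin{equation}
k\le\alpha\ell,\qquad\text{where}\quad k=K(\tau)+1,\quad \ell=k+C(\tau).
\label{eq:feas}
\end{equation}
In particular $C(\tau)\ge1$, and hence $Y(\tau)>0$ almost surely on this event.

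Write $x^{\underline j}=x(x-1)\cdots(x-j+1)$ and
$x^{\overline j}=x(x+1)\cdots(x+j-1)$. For integers $i\ge j\ge0$, define
\[
M_{i,j}(t)=\frac{G(t)^i}{(K(t)+1)^{\overline i}}\cdot
\frac{C(t)^{\underline j}}{Y(t)^j}.
\]
A factor with index zero equals one. The second factor is zero when $j\ge1$ and
$Y(t)=0$.

\begin{lemma}[Stopped factorial moments]
\label{lem:mart}
For all $j\ge0$,
\[
\E[M_{j,j}(\tau);\tau>0]\le1,\qquad \E[M_{j+1,j}(\tau);\tau>0]\le1/N.
\]
\end{lemma}

\begin{proof}
Let $0<s<t$. Given $\mathcal G_t$, the counts $K(s)$ and $C(s)$ are independent,
with laws $\operatorname{Bin}(K(t),G(s)/G(t))$ and
$\operatorname{Bin}(C(t),Y(s)/Y(t))$. For $Q\sim\operatorname{Bin}(L,\theta)$
with $\theta>0$, we have $\E[Q^{\underline j}]=\theta^jL^{\underline j}$ and
\[
\E\Bigl[\frac{\theta^i}{(Q+1)^{\overline i}}\Bigr]
=\frac1{(L+1)^{\overline i}}\sum_{x=0}^L\binom{L+i}{x+i}
\theta^{x+i}(1-\theta)^{L-x}\le\frac1{(L+1)^{\overline i}}.
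\]
Thus $\E[M_{i,j}(s)\mid\mathcal G_t]\le M_{i,j}(t)$. This remains true if $G(s)$
or $Y(s)$ vanishes, since the corresponding factor is then zero or identically
one.

At $t=1$, put $\pi=G(1)$. Then $K(1)\sim\operatorname{Bin}(n,\pi)$ and
$C(1)=n-K(1)$, so
\[
\E[M_{i,j}(1)]\le\frac{n!}{(n+i-j)!}\sum_{x=0}^{n-j}\binom{n+i-j}{x+i}
\pi^{x+i}(1-\pi)^{n-j-x}\le\frac{n!}{(n+i-j)!}.
\]
Let $\tau_d=2^{-d}\lfloor2^d\tau\rfloor$. Optional stopping on the positive
dyadic grid, at the time $\max\{\tau_d,2^{-d}\}$, gives
$\E[M_{i,j}(\tau_d);\tau_d>0]\le\E[M_{i,j}(1)]$. The counts are left-continuous
and $G,Y$ are continuous. Hence $M_{i,j}(\tau_d)\to M_{i,j}(\tau)$ on
$\{\tau>0\}$, and Fatou's lemma completes the proof.
\end{proof}

\subsection{Dispersion Bound}
\label{app:disp}

\begin{proof}[Proof of Eq.~\eqref{eq:disp}]
Fix $q\in(0,1)$ and work on $\{\tau>0\}$, with $G$, $Y$, $C$, and $M_{i,j}$
evaluated at $\tau$. Put
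\[
\omega=\frac{qG}Y,\qquad
w_j=q^jM_{j,j}=\frac{\omega^jC^{\underline j}}{k^{\overline j}},\qquad
F=\sum_{j\ge0}w_j\ge1.
\]
These terms vanish for $j>C$ and satisfy
\begin{equation}
(k+j)w_{j+1}=\omega(C-j)w_j,\qquad\text{so that}\qquad
\omega w_j+w_{j+1}=\frac{\omega\ell\,w_j}{k+j}.
\label{eq:rec}
\end{equation}
The ratios $\omega(C-j)_+/(k+j)$ are nonincreasing in $j$. Therefore
$w_{i+j}\le w_iw_j$ and $\sum_{j\ge i}w_j\le Fw_i$. Summing the first identity in
Eq.~\eqref{eq:rec} over $j\ge0$ gives
\begin{align*}
\omega CF-k(F-1)&=\sum_{j\ge1}j(\omega w_j+w_{j+1})
=\sum_{i\ge1}\sum_{j\ge i}(\omega w_j+w_{j+1})\\
&\le F\sum_{i\ge1}(\omega w_i+w_{i+1})
=F\ell\sum_{i\ge1}\frac{\omega w_i}{k+i}.
\end{align*}
Multiply by $Y/(F\ell)$. By Eq.~\eqref{eq:feas}, $C/\ell\ge1-\alpha$ and
$k/\ell\le\alpha$. Also $Y\omega w_i/(k+i)=q^{i+1}M_{i+1,i}$. We obtain
\begin{equation}
(1-\alpha)qG-\alpha Y+\frac{\alpha Y}F\le\sum_{i\ge1}q^{i+1}M_{i+1,i}.
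\label{eq:point}
\end{equation}

Lemma~\ref{lem:mart} gives $\E[F;\tau>0]\le1/(1-q)$. Since $G=Y=0$ on
$\{\tau=0\}$, the Cauchy--Schwarz inequality gives
$\E[Y/F;\tau>0]\ge(1-q)(\E\sqrt Y)^2$. Integrating Eq.~\eqref{eq:point} over
$\{\tau>0\}$ and applying Lemma~\ref{lem:mart} again yields
\[
q\Rn-\alpha(1-q)\Var(\sqrt Y)\le\frac{q^2}{(1-q)N}.
\]
With $\nu=(1-q)/q$, this reads $\Rn\le\alpha\nu\Var(\sqrt Y)+1/(\nu N)$. Taking
the infimum over $\nu>0$ proves the claim.
\end{proof}

\subsection{Retention Bound and Exact Control}
\label{app:ret}

The next lemma transfers the Gaussian inequality $x\le bf(x)$ to the binomial
law with the same constant.

\begin{lemma}[Binomial Mills ratio]
\label{lem:mills}
Let $1\le k\le\ell-1$ be integers, $0<\rho<1$, and
$Q\sim\operatorname{Bin}(\ell,\rho)$. Then
\[
k\Bigl(1-\frac k{\ell\rho}\Bigr)\le b\,\frac{\Pr(Q\ge k)}{\Pr(Q=k)}.
\]
\end{lemma}

\begin{proof}
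Put $\theta=k/\ell$. We may assume $\theta<\rho$, since otherwise the left side
is nonpositive. Let $x=\sqrt{2\ell\kl(\theta\Vert\rho)}$. The remainder in
Stirling's formula for $\log j!$ is positive and decreasing in $j$, so
\[
\Pr(Q=k)=\binom\ell k\theta^k(1-\theta)^{\ell-k}e^{-x^2/2}
\le\frac{\varphi(x)}{\sqrt{\ell\theta(1-\theta)}}.
\]
Moreover,
\[
\kl(\theta\Vert\rho)=\int_\theta^\rho\frac{u-\theta}{u(1-u)}\,du
\ge\frac{(\rho-\theta)^2}{2\rho(1-\theta)}.
\]
Combining these bounds with Eqs.~\eqref{eq:zs} and~\eqref{eq:b} gives
\[
b\,\frac{\Pr(Q\ge k)}{\Pr(Q=k)}\ge bf(x)\sqrt{\ell\theta(1-\theta)}
\ge x\sqrt{\ell\theta(1-\theta)}\ge\ell(\rho-\theta)\sqrt{\theta/\rho}.
\]
Since $\sqrt{\theta/\rho}\ge\theta/\rho$, the last expression is at least
$k(1-\theta/\rho)$.
\end{proof}

\begin{proof}[Proof of Eqs.~\eqref{eq:ret} and~\eqref{eq:ret2}]
Keep the notation of Section~\ref{app:disp}. We claim that on $\{\tau>0\}$,
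\begin{equation}
(1-\alpha)qG-\alpha Y\le b\sum_{j\ge0}q^{j+1}M_{j+1,j}.
\label{eq:point2}
\end{equation}
This is immediate if $G=0$. Otherwise, apply Lemma~\ref{lem:mills} with
$\rho=qG/(qG+Y)$. The odds of $\rho$ equal $\omega$, so
\[
\frac{\Pr(Q\ge k)}{\Pr(Q=k)}
=\sum_{j\ge0}\frac{\omega^jC^{\underline j}}{(k+1)^{\overline j}}.
\]
After multiplication by $qG/k$, the right side of the lemma becomes the right
side of Eq.~\eqref{eq:point2}. Its left side becomes $qG-(k/\ell)(qG+Y)$, which
is at least $(1-\alpha)qG-\alpha Y$ by Eq.~\eqref{eq:feas}. This proves the
claim.

Integrate Eq.~\eqref{eq:point2}, use Lemma~\ref{lem:mart}, and divide by $q$:
\[
(1-\alpha)\E[G]\le\frac{\alpha\E[Y]}q+\frac b{(1-q)N}.
\]
The infimum of the right side over $q\in(0,1)$ is
$(\sqrt{\alpha\E[Y]}+\sqrt{b/N})^2$. Substituting $\E[G]=r\SCER$ and
$\E[Y]=r(1-\SCER)$ gives Eq.~\eqref{eq:ret}. Expanding the square gives
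\[
\SCER-\alpha\le2\sqrt{\frac{b\alpha(1-\SCER)}{Nr}}+\frac b{Nr}.
\]
This implies Eq.~\eqref{eq:ret2} when $\SCER>\alpha$, and the other case is
trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
Apply Eq.~\eqref{eq:ret} at level $\alpha_0$. Sine is increasing on
$[-\pi/2,\pi/2]$, so $r\ge r_0$ gives
\[
\arcsin\sqrt{\SCER}\le\arcsin\sqrt{\alpha_0}+\arcsin\sqrt{b/(Nr_0)}
=\arcsin\sqrt\alpha.
\]
For the second claim, Hoeffding's inequality shows that the prefix loss at $t$,
computed at level $\alpha_0$, is at most $-1$ with probability at least
$1-e^{-2n(\eta-1/n)^2}$. On that event, $\tau$ is at least the largest score in
$[0,t]$. Take this score to be zero if there is none. Its expected distance from
$t$ is $\int_0^t(1-x)^n\,dx\le1/N$.
\end{proof}

\subsection{Optimality of the Constants}
\label{app:sharp}

Let $\xi(t)=n\mu(t)-T_n(t)$ denote the calibration noise, and let $B$ be a
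standard Brownian motion.

\begin{lemma}[Local maximal inequality]
\label{lem:max}
There is an absolute constant $A$ such that, for every distribution and
$0\le s<t\le1$,
\[
\E\sup_{s\le u\le t}|\xi(u)-\xi(s)|^4\le A\bigl(1+n(t-s)\bigr)^2.
\]
\end{lemma}

\begin{proof}
Condition on the number $L$ of scores in $(s,t]$. By the DKW inequality, the
error count in $(s,u]$ differs from $L(G(u)-G(s))/(t-s)$, uniformly in $u$, by a
variable with conditional fourth moment $O(L^2)$. The same holds for the correct
count with $Y$ in place of $G$. Replacing $L$ by $n(t-s)$ changes each centering
term by at most $|L-n(t-s)|$. Both $\E[L^2]$ and $\E|L-n(t-s)|^4$ are
$O((1+n(t-s))^2)$.
\end{proof}

The next computation is the classical martingale method for square-root
boundaries \citep{shepp67}.

\begin{lemma}[Square-root boundaries]
\label{lem:bm}
For $z\in\mathbb R$, let $\psi(u)=u+z\sqrt u$ and
$u_\infty=\sup\{u:B(u)\ge\psi(u)\}$. Almost surely, $0<u_\infty<\infty$ and
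$B>\psi$ at points arbitrarily close to $u_\infty$. Moreover,
\[
\E\sqrt{u_\infty}=1/f(z),\qquad \E[u_\infty]=1/f'(z).
\]
\end{lemma}

\begin{proof}
The process $\widetilde B(s)=sB(1/s)$ is a Brownian motion, and $S=1/u_\infty$
is its first hitting time of $1+z\sqrt s$. This time is positive by continuity
and finite by the law of the iterated logarithm. The strong Markov property
shows that the boundary is crossed immediately after $S$. For $\lambda>0$, the
martingale $\exp(\lambda\widetilde B(s)-\lambda^2s/2)$ is bounded up to time
$S$. Hence
\[
\E\exp(\lambda z\sqrt S-\lambda^2S/2)=e^{-\lambda}.
\]
Integrating against $d\lambda$ and $\lambda\,d\lambda$ gives
$f(z)\E[S^{-1/2}]=1$ and $f'(z)\E[S^{-1}]=1$.
\end{proof}

\begin{proof}[Proof of optimality in Theorems~\ref{thm:disp} and~\ref{thm:ret}]
Fix $z$ and $c$. For a large integer $\kappa$, take $n=\kappa^2$ and
\[
\psi_\kappa(u)=u+z\Bigl(\sqrt{u+\kappa^{-1/2}}-\kappa^{-1/4}\Bigr),\qquad
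p(t)=\alpha+\frac{\sigma}{\sqrt\kappa}\,\psi_\kappa'(\kappa t).
\]
Then $|\psi_\kappa-\psi|\le|z|\kappa^{-1/4}$ and $p=\alpha+O(\kappa^{-1/4})$
uniformly. Thus $p$ is a valid error curve, and
$n\mu(t)=\sigma\sqrt\kappa\,\psi_\kappa(\kappa t)$.

\emph{Convergence of the threshold.}
Define $B_\kappa(u)=\xi(u/\kappa)/(\sigma\sqrt\kappa)$ for $0\le u\le\kappa$.
Its covariance tends to $\min\{u,u'\}$ and its independent summands tend to zero
uniformly. The central limit theorem gives convergence of the finite-dimensional
laws to those of $B$. Lemma~\ref{lem:max}, applied on a fine partition, gives
tightness. Hence $B_\kappa\to B$ in distribution, uniformly on compact sets.

Put $u_\kappa=\kappa\tau$. The condition $T_n(u/\kappa)\le-c$ is equivalent to
\[
B_\kappa(u)\ge\psi_\kappa(u)+c/(\sigma\sqrt\kappa).
\]
If any $u$ satisfies it, then so does $u_\kappa$. The supremum of such $u$
exceeds $u_\kappa$ by at most $\kappa$ times the largest score spacing, which is
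$o_P(1)$. For $x\ge x_0(z)$, we have $\psi_\kappa(u)\ge u/2$ when $u\ge x$.
Lemma~\ref{lem:max} then gives, uniformly in $\kappa$,
\[
\Pr(x\le u_\kappa\le2x)
\le\Pr\Bigl(\sup_{u\le2x}B_\kappa(u)\ge x/2\Bigr)=O(x^{-2}).
\]
Summing over dyadic blocks shows that $u_\kappa$ is uniformly integrable. By
Lemma~\ref{lem:bm}, $B-\psi$ is positive at points arbitrarily close to
$u_\infty$. It is also negative and bounded away from zero on compact subsets of
$(u_\infty,\infty)$. Together with the tail bound, these facts give
$u_\kappa\to u_\infty$ in distribution. The means of $u_\kappa$ and
$\sqrt{u_\kappa}$ converge as well.

\emph{Evaluation of the bounds.}
Uniformly in $t$, $G(t)=(\alpha+o(1))t$ and $Y(t)=(1-\alpha+o(1))t$. Evaluate
$f$ and its derivatives at $z$, and use $f''=f+zf'$. Then
\begin{gather*}
\frac{N\Rn}{\sigma\sqrt\kappa}\to\E[\psi(u_\infty)]=\frac{f''}{ff'},\qquad
\frac{Nr}\kappa\to\frac1{f'},\\
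\frac{\alpha N\Var\sqrt{Y(\tau)}}{\sigma^2\kappa}\to
\Var\sqrt{u_\infty}=\frac{f^2-f'}{f^2f'}.
\end{gather*}

For Theorem~\ref{thm:ret}, take $z=a$. Eq.~\eqref{eq:b} gives $\E[u_\infty]=b$
and $\E[\psi(u_\infty)]=2b$. Therefore $Nr\to\infty$ and
$\sqrt{Nr}\,(\SCER-\alpha)\to2\sigma\sqrt b$. The left side of
Eq.~\eqref{eq:ret} is $(\SCER-\alpha)/(2\sigma+o(1))$, so the ratio of the two
sides tends to one.

For Theorem~\ref{thm:disp}, the ratio of $\Rn$ to
$\sqrt{\alpha/N}\sd(\sqrt{Y(\tau)})$ tends to $f''/\sqrt{f'(f^2-f')}$. As
$x=-z\to\infty$, the integral defining $f$ gives
\[
f=x^{-1}-x^{-3}+O(x^{-5}),\qquad f'=x^{-2}-3x^{-4}+O(x^{-6}),\qquad
f''\sim2x^{-3}.
\]
Thus $f^2-f'\sim x^{-4}$, and the limiting ratio tends to $2$.
\end{proof}

\subsection{Critical Buffer}
\label{app:buffer}

Let $X_n=\xi/(\sigma\sqrt n)$. By Lemma~\ref{lem:max}, $\sup_t|X_n(t)|$ is
bounded in $L^4$ over all $n$ and all distributions. Applying that lemma on a
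partition into intervals of length at most $\epsilon$ gives, for any sequence of
distributions,
\begin{equation}
\limsup_n\,\E\sup_{|s-t|\le\epsilon}|X_n(s)-X_n(t)|=O(\epsilon^{1/4}).
\label{eq:equi}
\end{equation}

Define $\Psi(x,t)=\sqrt t\,v(x/\sqrt t)$ for $t>0$, and $\Psi(0,0)=0$. By
Eq.~\eqref{eq:b} and the convexity of $f$, the function $\Psi$ is $1$-Lipschitz
in $x$ and satisfies $\Psi(x,t)\ge\max\{x,0\}$. Under the time inversion
$B(t)=\widetilde B(s)/s$ with $s=1/t$, it is Shepp's value function. Hence
$\Psi(B(t),t)$ is a supermartingale as $t$ decreases. Since
$b\Phi(a)=a\varphi(a)$,
\begin{equation}
\frac{\E\,\Psi(B(t),t)}{\sqrt t}=b\int_{-\infty}^a\Phi(x)\,dx+\varphi(a)
=b\bigl(a\Phi(a)+\varphi(a)\bigr)+\varphi(a)=\beta^\star.
\label{eq:value}
\end{equation}

\begin{lemma}[Worst-case optimism]
\label{lem:opt}
If $c=\beta\sigma\sqrt n$, then
$\limsup_n\sup\E[X_n(\tau)]\le\beta^\star$, where the supremum is over all
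distributions.
\end{lemma}

\begin{proof}
Choose sample sizes and distributions attaining the limit superior. The curves
$\mu$ are $1$-Lipschitz and vanish at zero. We may therefore pass to a
subsequence along which they converge uniformly to some $\mu_\infty$. If
$\mu_\infty(1)<0$, then $\tau\to1$ in probability. Eq.~\eqref{eq:equi} and
$\E[X_n(1)]=0$ then give $\E[X_n(\tau)]\to0$. Assume from now on that
$\mu_\infty(1)\ge0$.

\emph{Reduction to a finite grid.}
We first show that $\mu(\tau)\to0$ in probability. If $\tau=0$, then
$\mu(\tau)=0$. If $\tau$ is a score other than the largest, maximality gives
$-c-1<T_n(\tau)\le-c$, so $n|\mu(\tau)|\le c+1+\sup|\xi|$. If $\tau$ is the
largest score $U_{(n)}$, then
$\mu(1)-(1-U_{(n)})\le\mu(\tau)\le\sup|\xi|/n$. These bounds prove the claim.

Let $\mathcal Z$ be the zero set of $\mu_\infty$. By compactness, there are
numbers $\delta_n\downarrow0$ such that $\tau$ lies within $\delta_n$ of
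$\mathcal Z$ with probability tending to one. Fix $\epsilon>0$. Choose
$0=z_0<z_1<\cdots<z_d$ in $\mathcal Z$ so that $[z-\epsilon,z]$ contains some
$z_i$ for every $z\in\mathcal Z$. For large $n$, put $t_0=0$ and
$t_i=z_i-\delta_n$ for $i\ge1$, and let $\tau'=\max\{t_i:t_i\le\tau\}$. This is
a backward stopping time, and $0\le\tau-\tau'\le\epsilon+2\delta_n$ with
probability tending to one. By Eq.~\eqref{eq:equi} and the $L^4$ bound, it
suffices to prove $\limsup_n\E[X_n(\tau')]\le\beta^\star$ for each $\epsilon$.
This is trivial if $d=0$.

\emph{Comparison with Brownian motion.}
For $i\ge1$, we have $G(t_i)\to\alpha z_i$ and $Y(t_i)\to(1-\alpha)z_i$. Let
$i\ge2$ and $\theta=z_{i-1}/z_i$. Given $\mathcal G_{t_i}$, the two counts at
$t_{i-1}$ are independent binomials whose success probabilities both tend to
$\theta$. At deterministic times, almost surely,
\[
\xi=(1-\alpha)(nG-K)-\alpha(nY-C).
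\]
The conditional mean and variance of $X_n(t_{i-1})$ are therefore
$\theta X_n(t_i)$ and $z_i\theta(1-\theta)$, up to errors tending to zero in
$L^1$. These are the mean and variance of $B(z_{i-1})$ given $B(z_i)=X_n(t_i)$.
The normal approximation and the Lipschitz and supermartingale properties of
$\Psi$ give
\[
\E[\Psi(X_n(t_{i-1}),z_{i-1})\mid\mathcal G_{t_i}]
\le\Psi(X_n(t_i),z_i)+e_{n,i},\qquad \E|e_{n,i}|\to0.
\]
For $i=1$, the same inequality holds because $\Psi(0,0)=0\le\Psi$. Optional
stopping over the $d$ steps and Eq.~\eqref{eq:value} yield
\[
\E[X_n(\tau')]\le\E\,\Psi(X_n(t_d),z_d)+o(1)=\beta^\star\sqrt{z_d}+o(1).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:buffer}]
(a) Suppose $\min_t\mu(t)\le-M/\sqrt n$ with $M>\beta\sigma$. Hoeffding's
inequality at a minimizer gives $\Pr(\tau=0)\le e^{-2(M-\beta\sigma)^2}$, so
$r>0$. We have $n\mu(\tau)=\xi(\tau)+T_n(\tau)$ and
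$T_n(\tau)\le-c\mathbf 1\{\tau>0\}$. Lemma~\ref{lem:opt} therefore gives,
uniformly over these distributions,
\[
\sqrt n\,\Rn/\sigma\le\beta^\star+o(1)
-\beta\bigl(1-e^{-2(M-\beta\sigma)^2}\bigr).
\]
The right side is negative for large $M$ and $n$.

(b) Fix a small $\epsilon>0$. Choose the error curve so that
\[
\mu(t)=\sigma(a\sqrt t-\beta)/\sqrt n\qquad\text{on }I=[\epsilon,1-\epsilon].
\]
To do so, set $p(t)=\alpha+\sigma a/(2\sqrt{nt})$ on $I$, set $p=0$ on
$[0,t_*]$, and set $p=1$ elsewhere, where
$t_*=(1-\alpha)\epsilon-\sigma(a\sqrt\epsilon-\beta)/\sqrt n$. For large $n$
this is a valid curve, and $\mu(t_*)=-\alpha t_*\le-\eta$ with
$\eta=\sigma^2\epsilon/2$.

Also $\mu(1)\to(1-\alpha)\epsilon>0$. Outside an event of exponentially small
probability, $\tau$ is thus a score other than the largest, and
$|T_n(\tau)+c|\le1$. It follows that
\[
\sqrt n\,\Rn/\sigma=\E[X_n(\tau)]-\beta+o(1).
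\]
On $I$, the covariance of $X_n$ tends to $\min\{s,t\}$, so $X_n$ converges there
to $B$ in distribution. A point $t\in I$ has $T_n(t)\le-c$ exactly when
$X_n(t)\ge a\sqrt t$. To the right of $I$, the process $T_n$ is nondecreasing.
The curve $\mu$ has slope $1-\alpha$ just outside $I$ on both sides.
Consequently,
\[
\tau=\max\bigl\{\epsilon,\ \sup\{t\in I:X_n(t)\ge a\sqrt t\}\bigr\}+o_P(1).
\]
Let $\tau^\circ=\sup\{t\le1-\epsilon:B(t)\ge a\sqrt t\}$. The immediate-crossing
argument of Lemma~\ref{lem:bm}, Eq.~\eqref{eq:equi}, and the $L^4$ bound give
$\E[X_n(\tau)]\to\E[B(\max\{\tau^\circ,\epsilon\})]$.

After time inversion, $\tau^\circ$ is Shepp's optimal rule. Thus
$\E[B(\tau^\circ)]=\beta^\star\sqrt{1-\epsilon}$ by Eq.~\eqref{eq:value}.
Truncation at $\epsilon$ changes this by at most
$2\E\sup_{t\le\epsilon}|B(t)|\le4\sqrt\epsilon$. Hence
\[
\liminf_n\sqrt n\,\Rn/\sigma\ge\beta^\star\sqrt{1-\epsilon}-4\sqrt\epsilon-\beta,
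\]
which is positive for small $\epsilon$.
\end{proof}

\subsection{Certification and Regular Distributions}
\label{app:cert}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Call a sample \emph{good} if its empirical versions of $G$ and $Y$ are uniformly
within $\epsilon$ of their means. The DKW inequality bounds the probability of a
bad sample by $\delta/n$. A good sample satisfies $|T_n-n\mu|\le n\epsilon$.

Fix a good sample and draw an independent one, whose quantities we mark with
primes. If the new sample is also good, then $|T_n'-T_n|\le2n\epsilon$. When
$\tau'>0$, this gives $T_n(\tau')\le-c+2n\epsilon$ and so $Y(\tau')\le y_+$. That
bound is trivial when $\tau'=0$. Conversely, any $t$ with
$T_n(t)\le-c-2n\epsilon$ has $T_n'(t)\le-c$. Then
$\widehat Y'(\tau')\ge\widehat Y'(t)$, so
$Y(\tau')\ge\widehat Y(t)-3\epsilon$. Hence $Y(\tau')\in[y_-,y_+]$ with
probability at least $1-1/n$. Centering at the midpoint of
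$[\sqrt{y_-},\sqrt{y_+}]$ gives
\[
\Var\sqrt{Y(\tau')}\le\tfrac14(\sqrt{y_+}-\sqrt{y_-})^2+1/n,
\]
and Theorem~\ref{thm:disp} proves the certificate.

Now let the distribution be regular, the sample good, and $n$ large. The
inequality $T_n(t)\le-c+2n\epsilon$ forces $t\le t^\star+3\epsilon/d$. The point
$t=t^\star-(3\epsilon+c/n)/d$ satisfies $T_n(t)\le-c-2n\epsilon$. Since $Y$ is
$1$-Lipschitz, both $y_\pm$ lie within $O(\epsilon)$ of
$Y(t^\star)=(1-\alpha)t^\star>0$. The stated order follows.
\end{proof}

The same comparison gives the rate stated after Theorem~\ref{thm:disp}. For a
regular distribution, $|\tau-t^\star|$ is at most $(\sup|\xi|+c)/(nd)$ plus the
largest score spacing, outside an event of exponentially small probability.
Lemma~\ref{lem:max} then gives $\E(\tau-t^\star)^2=O(1/n)$. Finally,
$|\sqrt{Y(\tau)}-\sqrt{Y(t^\star)}|\le|\tau-t^\star|/\sqrt{Y(t^\star)}$.

\subsection{Benjamini--Hochberg Bounds}
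\label{app:bh}

\begin{proof}[Proof of Theorem~\ref{thm:bh}]
We may assume $m_0\ge1$. Condition on the non-null p-values, and let $V(t)$
count the null p-values in $[0,t]$. The threshold $\alpha R/m$ is a backward
stopping time on the grid $\{\alpha i/m\}$. As in Lemma~\ref{lem:mart},
$V(t)^{\underline j}/(m_0t)^j$ is a backward martingale, and its mean is
$m_0^{\underline j}/m_0^j\le1$.

Put $\Theta=\pi_0\alpha R$ and fix $q\in(0,1)$. On $\{R>0\}$, let $x=\Theta/q$,
$w_j=V^{\underline j}/x^j$, and $F=\sum_{j\ge0}w_j$. Optional stopping and
averaging over the non-null p-values give
\[
\E[F-1;R>0]\le\frac q{1-q},\qquad \E[F;R>0]\le\frac1{1-q}.
\]

\emph{Dispersion bound.}
We have $xw_{j+1}=(V-j)w_j$ and $w_{i+j}\le w_iw_j$. Summing as in
Section~\ref{app:disp} gives
\[
VF-x(F-1)=\sum_{j\ge1}jw_j\le F(F-1),
\]
that is, $V-x+x/F\le F-1$. Integrate over $\{R>0\}$ and use the Cauchy--Schwarz
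bound $\E[\Theta/F;R>0]\ge(1-q)(\E\sqrt\Theta)^2$. With $\nu=(1-q)/q$, the
result is $\E[V]-\E[\Theta]\le\nu\Var\sqrt\Theta+1/\nu$. The infimum over $\nu$
gives Eq.~\eqref{eq:bh1}.

\emph{Square-root bound.}
For $V\ge1$, apply Lemma~\ref{lem:mills} with $k=\ell-V$ and $\rho=1-x/\ell$,
and let $\ell\to\infty$. The left side tends to $V-x$ and the probability ratio
tends to $F$. Thus $V-x\le bF$, which also holds for $V=0$. Integrating gives
$\E[V]\le\E[\Theta]/q+b/(1-q)$. The infimum over $q$ gives Eq.~\eqref{eq:bh2}.

\emph{Optimality.}
Take $m_0=\kappa^2$ and $m-m_0=\lfloor\kappa^{3/2}\rfloor$, and write
$t=u/\kappa$. With $\psi_\kappa$ from Section~\ref{app:sharp}, choose
deterministic non-null p-values with counting function
\[
N_1(t)=\min\Bigl\{m-m_0,\
\Bigl\lfloor\frac{\kappa u}{\pi_0\alpha}-\kappa u
-\sqrt\kappa\,\psi_\kappa(u)\Bigr\rfloor\Bigr\}.
\]
For large $\kappa$, this function is nondecreasing and reaches $m-m_0$ before
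$t=1$. The Benjamini--Hochberg threshold is the largest $t$ with
$V(t)+N_1(t)\ge mt/\alpha$. With $B_\kappa(u)=(V(t)-\kappa u)/\sqrt\kappa$, this
condition reads
\[
B_\kappa(u)\ge\psi_\kappa(u)+e_\kappa(u),
\]
where $e_\kappa\ge0$ tends to zero uniformly on compact sets. The proof of
Lemma~\ref{lem:max} applies to $V(t)-m_0t$, and $B_\kappa\to B$ as before. The
argument of Section~\ref{app:sharp} therefore shows that
$u_\kappa=\Theta/\kappa$ is uniformly integrable and converges to $u_\infty$ in
distribution. Since $V-\Theta\ge\sqrt\kappa\,\psi_\kappa(u_\kappa)$,
\[
\liminf_\kappa\frac{\E[V]-\E[\Theta]}{\sd\sqrt\Theta}
\ge\frac{\E[\psi(u_\infty)]}{\sd\sqrt{u_\infty}},\qquad
\liminf_\kappa\bigl(\sqrt{\E[V]}-\sqrt{\E[\Theta]}\bigr)
\ge\frac{\E[\psi(u_\infty)]}{2\sqrt{\E[u_\infty]}}.
\]
The first lower bound tends to $2$ as $z\to-\infty$. The second equals $\sqrt b$
at $z=a$.
\end{proof}

\end{document}
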